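\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\x}{\bm{x}}
\newcommand{\uv}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\qv}{\bm{q}}
\newcommand{\bv}{\bm{b}}
\newcommand{\ev}{\bm{\epsilon}}
\newcommand{\dv}{\bm{\delta}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Oc}{\mathcal{O}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{DPM-Solver by Induction: A Short Proof of the\\ Convergence Order for Diffusion ODE Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
DPM-Solver draws samples from a diffusion probabilistic model by integrating an ordinary differential equation (ODE). Lu et al.\ proved that DPM-Solver-$k$ has order $k$ for $k=1,2,3$, with a separate computation for each order. In this work, we prove the three cases by one induction on the stages of a step. Each stage integrates a constant or affine approximation of the network output against an exponential weight. The leading error of this approximation has mean zero and the weight is nearly constant, so each stage gains one order. The proof uses Taylor's theorem and the identities $\int_0^1(\tau-\frac12)\dd\tau=\int_0^1(\tau^2-\frac23\tau)\dd\tau=0$. It needs no $\varphi$-functions, no theory of order conditions and no separate stability estimate. It gives the full theorem, with one derivative fewer and without the original restriction on the step sizes.
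\end{abstract}

\section{Introduction}

Diffusion probabilistic models (DPMs) turn noise into data, and this can be done by solving an ODE whose right-hand side contains a neural network~\citep{song2021score}. Every call to the network is expensive, which makes high-order solvers attractive. DPM-Solver, due to Lu et al.~\citep{lu2022dpm}, is a widely used family of such solvers. Its guarantee~\citep[Theorem 3.2]{lu2022dpm} is that the version with $k\le3$ network calls per step has error $\Oc(h_{\max}^k)$, where $h_{\max}$ is the largest step. Recent work still quotes this theorem for its upper bounds~\citep{jiao2025first}.

Existing proofs of such guarantees are of two kinds. The first kind expands the exact solution in the $\varphi$-functions of exponential integrators and matches its coefficients with those of the solver~\citep{lu2022dpm,zhao2023unipc}. The second kind develops order conditions for a general exponential Runge--Kutta method and then checks them for a given scheme~\citep{hochbruck2005explicit,luan2014explicit,zhang2023improved}. Both carry transcendental functions of the step size through the error analysis.

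In this work, we leave the exponential weight inside the integral and do all the algebra on polynomials of degree at most two. Every stage of every solver then obeys the same estimate: \emph{stage $j$ changes an incoming error $\dv$ by $\Oc(h\|\dv\|+h^{j+1})$}. This takes one chain of equalities to prove, and for $j=k$ it gives consistency and stability at once. The ingredients are classical, and Sec.~\ref{sec:comparison} credits them. Our contribution is their arrangement into a short proof that relies only on calculus.

\section{Diffusion Probabilistic Models}

This section fixes the ODE and the solvers, both taken from~\citep{lu2022dpm}.

\subsection{Diffusion ODEs}

A noise schedule is a pair of positive differentiable functions $\alpha_t,\sigma_t$ on $[0,T]$ such that $\lambda_t\coloneqq\log(\alpha_t/\sigma_t)$ is strictly decreasing. Write $t_\lambda(\cdot)$ for the inverse function, defined on $[\lambda_T,\lambda_0]$. (For a schedule with $\sigma_0=0$, sampling stops at a small positive time, which then plays the role of $0$.) Given a noise prediction model $\ev_\theta:\R^D\times[0,T]\to\R^D$, the diffusion ODE is
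\begin{equation}
\label{eqn:ode}
\frac{\dd\x_t}{\dd t}=f(t)\x_t+\frac{g^2(t)}{2\sigma_t}\ev_\theta(\x_t,t),
\qquad f(t)=\frac{\dd\log\alpha_t}{\dd t},
\qquad g^2(t)=-2\sigma_t^2\frac{\dd\lambda_t}{\dd t}.
\end{equation}
Throughout, $\x_t$ is the solution with a given value $\x_T$. We denote the network output along it by
\[
\vv(\lambda)\coloneqq\ev_\theta(\x_t,t),\qquad t=t_\lambda(\lambda).
\]

\subsection{DPM-Solver}

Choose times $T=t_0>\dots>t_M=0$, and put $h_i\coloneqq\lambda_{t_i}-\lambda_{t_{i-1}}$, $h_{\max}\coloneqq\max_i h_i$ and $\tilde\x_{t_0}\coloneqq\x_T$. DPM-Solver-$k$ uses the nodes $r_j=j/k$ for $0\le j\le k$. For $k=2$ we allow any fixed $r_1\in(0,1)$, as in the general version in~\citep[Appendix C]{lu2022dpm}.

In step $i$, write $a=\lambda_{t_{i-1}}$, $h=h_i$ and $s_j=t_\lambda(a+r_jh)$. Starting from $\uv_0=\tilde\x_{t_{i-1}}$, and with $\ev_j\coloneqq\ev_\theta(\uv_j,s_j)$, the solver computes the \emph{stages}
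\begin{equation}
\label{eqn:solver}
\uv_j=\frac{\alpha_{s_j}}{\alpha_{s_0}}\uv_0-\sigma_{s_j}(e^{r_jh}-1)\ev_0-\sigma_{s_j}c_j\,(\ev_{j-1}-\ev_0),
\qquad j=1,\dots,k,
\end{equation}
and returns $\tilde\x_{t_i}=\uv_k$. The coefficients are
\[
c_1=0,\qquad
c_2=\frac{e^h-1}{2r_1}\quad(k=2),\qquad
c_j=\frac{r_j}{r_{j-1}}\left(\frac{e^{r_jh}-1}{r_jh}-1\right)\quad(k=3,\ j=2,3).
\]

\section{Convergence Order of DPM-Solver}

We first write the exact solution and the stages in the same form, and then identify the property that produces the order.

\subsection{Integral Formulation of Exact Solutions and Stages}

The first observation is that a stage differs from the exact solution only in its starting value and its integrand. By Eq.~\eqref{eqn:ode}, $\frac{\dd}{\dd t}(\x_t/\alpha_t)=-e^{-\lambda_t}\vv(\lambda_t)\frac{\dd\lambda_t}{\dd t}$. If $\vv$ is continuous, it follows that $\x_t/\alpha_t+\int_a^{\lambda_t}e^{-\lambda}\vv(\lambda)\dd\lambda$ is constant in $t$. We substitute $\lambda=a+\tau h$ and denote the weight by $w(\tau)\coloneqq e^{-a-\tau h}$.

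The coefficients of the solver are integrals of the same weight. Since $\alpha_{s_j}w(r_j)=\sigma_{s_j}$,
\[
\alpha_{s_j}h\int_0^{r_j}w(\tau)\dd\tau=\sigma_{s_j}(e^{r_jh}-1),
\qquad
\alpha_{s_j}h\int_0^{r_j}\tau\,w(\tau)\dd\tau=\sigma_{s_j}r_j\left(\frac{e^{r_jh}-1}{r_jh}-1\right).
\]
Inserting these in Eq.~\eqref{eqn:solver} and dividing by $\alpha_{s_j}$ completes the proof of the following.

\begin{proposition}[Integral form of a stage]
If $\vv$ is continuous, then for $1\le j\le k$ and $\ell_j$ as in Table~\ref{tab:stages},
\begin{align}
\frac{\x_{s_j}}{\alpha_{s_j}}&=\frac{\x_{s_0}}{\alpha_{s_0}}-h\int_0^{r_j}w(\tau)\,\vv(a+\tau h)\,\dd\tau,
\label{eqn:exact}\\
\frac{\uv_j}{\alpha_{s_j}}&=\frac{\uv_0}{\alpha_{s_0}}-h\int_0^{r_j}w(\tau)\big[\ev_0+\ell_j(\tau)(\ev_{j-1}-\ev_0)\big]\dd\tau.
\label{eqn:stage}
\end{align}
\end{proposition}

\begin{table}[ht]
\centering
\caption{All stages of DPM-Solver-1, 2 and 3. The last two columns are explained in Sec.~\ref{sec:order}.}
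\label{tab:stages}
\smallskip
\begin{tabular}{lccc}
\toprule
Stage & $\ell_j(\tau)$ & $P_j$ fixes & $\omega_j(\tau)$\\
\midrule
$j=1$, any $k$ & $0$ & $1$ & $0$\\
$j=2$, $k=2$ & $1/(2r_1)$ & $1$ & $\tau-\frac12$\\
$j=2$, $k=3$ & $\tau/r_1$ & $1,\ \tau$ & $0$\\
$j=3$, $k=3$ & $\tau/r_2$ & $1,\ \tau$ & $\tau^2-\frac23\tau$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{High-Order Convergence}
\label{sec:order}

The second observation concerns the bracket in Eq.~\eqref{eqn:stage} when it is given the values of a polynomial $q$. Define the linear map $P_j$ and the residual $\omega_j$ by
\[
(P_jq)(\tau)\coloneqq q(0)+\ell_j(\tau)\big(q(r_{j-1})-q(0)\big),
\qquad
\omega_j\coloneqq\tau^{j-1}-P_j(\tau^{j-1}).
\]
Substituting $q=1,\tau,\tau^2$ gives the last two columns of Table~\ref{tab:stages}. In every row, $P_j$ fixes all monomials of degree below $j-1$. The two nonzero residuals occur at $r_j=1$, and their integrals are $\frac12-\frac12$ and $\frac13-\frac13$. Hence, if $\qv$ is a vector polynomial of degree at most $j-1$ and $\bv$ is its coefficient of $\tau^{j-1}$, then
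\begin{equation}
\label{eqn:residual}
\qv-P_j\qv=\bv\,\omega_j,
\qquad
\int_0^{r_j}\omega_j(\tau)\dd\tau=0.
\end{equation}
This is the only cancellation needed for the theorem, whose proof is completed in Appendix~\ref{appendix:proof}.

\begin{theorem}[Order of DPM-Solver-$k$]
\label{thrm:order}
Let $k\in\{1,2,3\}$. Suppose that $\vv$ is $k$ times continuously differentiable and that $\ev_\theta$ is Lipschitz in $\x$ (Assumptions~\ref{ass:smooth} and~\ref{ass:lip}). Then there is a constant $K$ such that, for every choice of time steps, DPM-Solver-$k$ satisfies
\[
\max_{0\le i\le M}\|\tilde\x_{t_i}-\x_{t_i}\|\le K h_{\max}^k.
\]
In particular $\tilde\x_{t_M}-\x_0=\Oc(h_{\max}^k)$, which is Theorem 3.2 of~\citep{lu2022dpm}.
\end{theorem}

\subsection{Step Size Schedule}

Lu et al.\ bound the accumulated error by $\Oc(Mh_{\max}^{k+1})$ and therefore assume $h_{\max}=\Oc(1/M)$. As is usual for one-step methods, we use $\sum_ih_i=\lambda_0-\lambda_T$ instead, so the steps may be arbitrarily uneven. For example, the adaptive solvers in~\citep[Appendix C]{lu2022dpm} output DPM-Solver-2 or DPM-Solver-3 on their accepted steps. Theorem~\ref{thrm:order} applies to them with $h_{\max}$ the largest accepted step.

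\section{Comparison with Existing Convergence Proofs}
\label{sec:comparison}

We now describe what the proof removes from earlier arguments and what it borrows from them.

\subsection{The Original Proof}

The proof in~\citep[Appendix B]{lu2022dpm} introduces the functions $\varphi_n(h)=\int_0^1e^{(1-\tau)h}\frac{\tau^{n-1}}{(n-1)!}\dd\tau$ and expands the exact solution in them. It then treats $k=1,2,3$ in turn. For $k=2,3$ it analyzes an auxiliary step started on the exact solution, and for $k=3$ it needs a further expansion for the second stage. The orders come from the cancellations
\[
2e^h-h-2-he^h=\Oc(h^3),
\qquad
\Big(e^h-1-h-\frac{h^2}{2}\Big)-\frac h3\,(e^h-1-h)=\Oc(h^4).
\]
A perturbation argument, written out for $k=1$, passes from the auxiliary step to the actual one. UniPC~\citep{zhao2023unipc} extends this coefficient matching to a larger family of solvers through Vandermonde systems.

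We keep two ideas of Lu et al.: the exponentially weighted integral in Eq.~\eqref{eqn:exact}, and the use of Taylor's theorem along the exact solution together with the Lipschitz bound off it. Eq.~\eqref{eqn:residual} replaces the $\varphi$-expansions and the cancellations, and one induction replaces the three cases. The induction runs on the actual stages, so the auxiliary step and the perturbation argument disappear. It also yields the amplification factor $1+\Oc(h_i)$ that justifies iterating over $M$ steps, a point left implicit in~\citep{lu2022dpm}.

\subsection{Runge--Kutta Order Conditions}

In the variable $\x_t/\sigma_t$, Eq.~\eqref{eqn:solver} is an explicit exponential Runge--Kutta method in the sense of Hochbruck and Ostermann~\citep{hochbruck2005explicit}, whose work is the closest to ours. They showed that conditions of the highest order need only hold with the weights evaluated at step size zero~\citep{hochbruck2005explicit,hochbruck2010exponential}. Our subtraction of $w(0)$ in Eq.~\eqref{eqn:chain} is the scalar form of that idea.

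Their theory, and its extension in~\citep{luan2014explicit}, handles the much harder case of unbounded linear operators. Like the classical Runge--Kutta order theory, it is stated for a nonlinearity that is differentiable near the solution. The hypotheses of Theorem~\ref{thrm:order} do not give this. Adding $\|\x-\x_t\|$ times a unit vector to a smooth admissible model preserves $\x_t$, $\vv$ and the Lipschitz property, but destroys differentiability along the whole solution.

Zhang et al.~\citep{zhang2023improved} carry this approach over to diffusion ODEs, using an auxiliary trajectory, an error recursion and expansions of the defects in $\varphi$-functions. Their second-order theorem assumes the exact order condition, which here reads $\int_0^1w\,\omega_2\,\dd\tau=0$. DPM-Solver-2 does not satisfy it, because $w$ is strictly decreasing. Huang et al.~\citep{huang2025fast} study a different question, namely total variation bounds for scores with bounded first and second derivatives.

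\subsection{Polynomial Approximation of the Network Output}

The rescaling $\x_t/\alpha_t$ appears in DDIM~\citep{song2021denoising} and DEIS~\citep{zhang2023fast}. Replacing the nonlinearity by a polynomial under the integral is the standard construction of exponential quadrature~\citep{hochbruck2010exponential}, and DEIS uses it to build multistep samplers. Liu et al.~\citep{liu2023unified} already read DPM-Solver-3 as three updates of Taylor orders $1$, $2$ and $2$. The two vanishing integrals in Eq.~\eqref{eqn:residual} are the classical reason for the extra order of the midpoint rule and the two-point Radau rule. The last step of our proof is the usual discrete Gronwall argument.

\section{Conclusions}

We have proved the convergence order of DPM-Solver-1, 2 and 3 by a single induction. Each stage gains one order because its leading residual has mean zero and the weight varies by $\Oc(h)$ over a step. The same estimate controls the propagation of earlier errors.

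\textbf{Limitations}\quad As in the original theorem, the interval of $\lambda$ is finite, and the error is measured against the ODE of the learned model. The constant $K$ can be very large, so the bound does not by itself explain the sample quality observed with about ten network calls.

\appendix

\section{Proof of Theorem~\ref{thrm:order}}
\label{appendix:proof}

\subsection{Assumptions}

\begin{assumption}
\label{ass:smooth}
The function $\vv$ is $k$ times continuously differentiable on $[\lambda_T,\lambda_0]$.
\end{assumption}

\begin{assumption}
\label{ass:lip}
There is a constant $L$ with $\|\ev_\theta(\x,t)-\ev_\theta(\x',t)\|\le L\|\x-\x'\|$ for all $\x,\x'$ and $t$.
\end{assumption}

Both are among the hypotheses of~\citep[Appendix B.1]{lu2022dpm}, which also include a continuous $(k+1)$-th derivative and $h_{\max}=\Oc(1/M)$.

The constants in $\Oc(\cdot)$ below depend only on $L$, $r_1$, $\lambda_T$, $\lambda_0$, $\max_t\alpha_t$ and $\max_{0\le n\le k}\sup_\lambda\|\vv^{(n)}(\lambda)\|$. In particular, they do not depend on the time steps. For $\tau\in[0,1]$ we have
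\[
h=\Oc(1),\qquad \ell_j(\tau)=\Oc(1),\qquad w(\tau)=\Oc(1),\qquad w(\tau)-w(0)=\Oc(h).
\]

\subsection{Proof of Theorem~\ref{thrm:order} for $k=1,2,3$}

\begin{proof}
Fix a step, and let $\dv_j\coloneqq(\uv_j-\x_{s_j})/\alpha_{s_j}$ be the scaled error of stage $j$. We show by induction that
\begin{equation}
\label{eqn:claim}
\dv_j=\dv_0+\Oc\big(h\|\dv_0\|+h^{j+1}\big),\qquad j=0,\dots,k.
\end{equation}
This is trivial for $j=0$. Let $j\ge1$ and put $\eta\coloneqq\|\dv_0\|+h^j$. By the induction hypothesis, both $\dv_0$ and $\dv_{j-1}$ are $\Oc(\eta)$.

By Taylor's theorem, $\vv(a+\tau h)=\qv(\tau)+\Oc(h^j)$ on $[0,1]$, where $\qv$ has degree at most $j-1$ and its coefficient of $\tau^{j-1}$ is $\bv=\Oc(h^{j-1})$. By the Lipschitz bound,
\[
\ev_m=\vv(a+r_mh)+\Oc(\|\dv_m\|)=\qv(r_m)+\Oc(\eta),\qquad m\in\{0,j-1\}.
\]
The bracket in Eq.~\eqref{eqn:stage} is therefore $P_j\qv+\Oc(\eta)$. Subtracting Eq.~\eqref{eqn:exact} from Eq.~\eqref{eqn:stage}, and then using both parts of Eq.~\eqref{eqn:residual}, gives
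\begin{equation}
\label{eqn:chain}
\begin{aligned}
\dv_j-\dv_0
&=h\int_0^{r_j}w(\tau)\,(\qv-P_j\qv)(\tau)\,\dd\tau+\Oc(h\eta)\\
&=h\,\bv\int_0^{r_j}\big(w(\tau)-w(0)\big)\,\omega_j(\tau)\,\dd\tau+\Oc(h\eta)
=\Oc(h\cdot h^{j-1}\cdot h)+\Oc(h\eta).
\end{aligned}
\end{equation}
This proves Eq.~\eqref{eqn:claim}.

Now let $E_i\coloneqq\|\tilde\x_{t_i}-\x_{t_i}\|/\alpha_{t_i}+h_{\max}^k$. Since $h_i^{k+1}\le h_ih_{\max}^k$, Eq.~\eqref{eqn:claim} with $j=k$ gives
\[
E_i\le(1+Ch_i)E_{i-1}\le e^{Ch_i}E_{i-1},
\]
with $C$ independent of the time steps. As $E_0=h_{\max}^k$ and $\sum_ih_i=\lambda_0-\lambda_T$, we obtain $E_i\le e^{C(\lambda_0-\lambda_T)}h_{\max}^k$ for every $i$. The theorem follows with $K=e^{C(\lambda_0-\lambda_T)}\max_t\alpha_t$.
\end{proof}

\end{document}
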